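# Borel Unique Factorization Domains with a Prescribed Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ju et al. answered Anderson's question on weak quasi-completeness using a local UFD with completion $\mathbb C[[x,y,z]]/(x^2-yz)$ and trivial generic formal fiber. They note that this ring, which comes from transfinite constructions of Heitmann and Jensen, depends heavily on the axiom of choice. We show that the dependence can be removed. If a complete local ring with coefficient field $\mathbb C$ is the completion of a weakly quasi-complete UFD, then it is the completion of a Borel one. Our construction uses explicit power series and ordinary induction. It also controls every formal fiber. As a consequence, a complete local ring containing $\mathbb Q$ is the completion of an excellent UFD if and only if it is normal. Earlier general constructions gave only "almost excellent" UFDs.

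## 1 Introduction

Completion can destroy unique factorization almost entirely. Heitmann [10] proved that every complete local ring of depth at least two containing a field is the completion of a UFD. Jensen [12] showed how to prescribe the generic formal fiber as well. The reasoning agent Rethlas applied Jensen's theorem to produce a weakly quasi-complete ring that is not quasi-complete [13], answering a question of Anderson [4, Problem 8a].

These proofs do not describe the ring. They well-order continuum many requirements and meet each by an arbitrary choice. A remark in [13, Appendix D] contrasts this with a second, explicit counterexample, a regular ring of Nagata in characteristic $p$. The factorial example resembles a Hamel basis: its generators must be independent, yet numerous enough to reach every prime of the completion. One might therefore expect that no definable example exists.

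We show that a Borel example exists for every complete ring over $\mathbb C$ that admits an example at all. The construction has two components. A family of rapidly growing series replaces the well-ordering, and a waiting rule replaces the transfinite recursion.

The method also gives a new result in which definability plays no part. When the completion is normal, our ring is excellent. This characterizes the completions of excellent UFDs in equal characteristic zero.

Section 2 discusses earlier work and Section 3 describes the two components. Sections 4 and 5 state the results. Complete proofs are in Appendices A–C.

## 2 Related Work

### 2.1 Rings with a Prescribed Completion

From Heitmann [10] we take two ideas. One adjoins elements that stay transcendental modulo the primes already met, and one solves $c=as+bt$ by adjoining $s+b\theta$ and $t-a\theta$. Controlling the generic formal fiber by adjoining an element of each unwanted prime follows Loepp [15] and Jensen [12]. Jensen assumes $|T|=|T/\mathfrak m|$ for the complete ring $(T,\mathfrak m)$. Fleming et al. [8, §1] say of a related construction that there is "no hope of explicitly describing" its output.

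Excellent UFDs with a given completion are known for special classes. These include isolated complete intersection singularities [17] and normal algebraic hypersurface singularities [2] over $\mathbb C$. For normal $T\supseteq\mathbb Q$ with large residue field, Bryk, Mapes, Samuels and Wang [3] constructed UFDs whose formal fibers are geometrically regular except possibly over height-one primes. Under further cardinality hypotheses, Fleming and Loepp [9] made uncountably many of the height-one fibers geometrically regular. We obtain all of them, with no cardinality hypothesis.

### 2.2 Definable Versions of Choice Constructions

No Hamel basis of $\mathbb R$ is Borel. In contrast, Horowitz and Shelah [11] constructed a Borel maximal eventually different family. As in their work, each new object here encodes the task it serves, so that conflicts can be recognized in a Borel way. Forcing transcendence by rapid growth of coefficients is classical. We know of no earlier definable version of the theorems of Heitmann or Jensen.

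## 3 Overview of the Construction

### 3.1 Generic Series: Replacing the Well-Ordering

To every finite tuple from $T$ we attach one-variable series whose coefficients are much larger than those of the tuple. Among finitely many tuples, one has the largest attached coefficients in infinitely many degrees. Its series behave as if they had been chosen last in a transfinite recursion. This suffices, because an algebraic relation involves only finitely many series.

### 3.2 Delays: Replacing the Recursion

Each height-one prime $Q$ of $T$ must meet the subring, but it must not contain two non-associate prime elements of it. Deliberately adjoining an element of $Q$ is therefore dangerous, since other generators may later satisfy an accidental relation modulo $Q$.

We list all potential generators in advance, each with a stage number. Apart from those placed in $Q$ by design, they satisfy at most one irreducible relation modulo $Q$. We wait until the stages involved in that relation have passed. If $Q$ has still not been met, it is safe to adjoin an element of it.

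## 4 A Borel Resolution of Anderson's Problem

### 4.1 The definability problem

A Noetherian local ring $(A,\mathfrak n)$ is *weakly quasi-complete* if every descending sequence of ideals with zero intersection eventually lies in each power of $\mathfrak n$. It is *quasi-complete* if all its quotients are weakly quasi-complete [1].

Let $(T,\mathfrak m)$ be a complete Noetherian local ring with coefficient field $\mathbb C$. Give each $T/\mathfrak m^n$ its Euclidean topology and $T$ the inverse limit topology. Then $T$ is a Polish space.

> **Problem.** Can a weakly quasi-complete UFD with completion $\mathbb C[[x,y,z]]/(x^2-yz)$ be a Borel subring of its completion? Which other completions admit such a subring?

**Theorem 1.** *Let $T$ be a complete Noetherian local ring of dimension at least two with coefficient field $\mathbb C$. The following are equivalent.*

1. *$T$ is the completion of a weakly quasi-complete Noetherian local UFD.*
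2. *$T$ is a domain satisfying Serre's condition $(S_2)$.*
3. *$T$ is the completion of a Borel $\mathbb C$-subalgebra $A$ which is a Noetherian local UFD, weakly quasi-complete but not quasi-complete.*

*If $T$ is normal, then $A$ can be taken excellent.*

The equivalence of (1) and (2) follows from [12] and [7]. The new assertions are (3) and excellence.

**Corollary 2.** *In ZF with dependent choice, there is a Noetherian local UFD with completion $\mathbb C[[x,y,z]]/(x^2-yz)$ and trivial generic formal fiber that is weakly quasi-complete but not quasi-complete.*

Such a ring therefore exists even in Solovay's model [18], where every set of reals is Lebesgue measurable.

### 4.2 Overview of the proof

We construct fields $K_0\subseteq K_1\subseteq\cdots$ inside $\operatorname{Frac}T$, keeping each $K_n\cap T$ factorial. The ring $A=T\cap\bigcup K_n$ has two properties:

- **A.** Every height-one prime of $T$ contains a nonzero element of $A$.
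- **B.** $A/(a,b)A=T/(a,b)T$ for all coprime nonunits $a,b\in A$.

Property B makes $A$ Noetherian with completion $T$. Property A then gives weak quasi-completeness. Each generic series depends on only one variable, so differentiating in the other variables shows that prime elements of $A$ have simple zeros. This gives excellence when $T$ is normal.

## 5 Further Reach of the Construction

### 5.1 Completions of excellent UFDs

With the axiom of choice, generic series exist over every field of characteristic zero.

**Theorem 3.** *A complete Noetherian local ring $T\supseteq\mathbb Q$ is the completion of an excellent local UFD if and only if $T$ is normal. If $\dim T\ge2$, the UFD can be chosen to contain any given coefficient field and to be weakly quasi-complete but not quasi-complete.*

### 5.2 Limitations

Our explicit series use the absolute value of $\mathbb C$, and we do not know whether Borel examples exist for every normal $T$ with finite residue field. We treat only equal characteristic zero and only the trivial generic formal fiber. We have not tried to remove dependent choice from Corollary 2.

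## 6 Conclusion

The factorial counterexample to Anderson's question can be made Borel and excellent, and its existence does not require a well-ordering of the continuum. Both improvements come from one fact, Proposition 12: the generators satisfy at most one relation along each divisor, and that relation vanishes there to first order.

## Appendix A. Proof of the Main Construction

### Definitions and statement

Let $(T,\mathfrak m)$ be a complete Noetherian local $(S_2)$ domain of dimension $d\ge2$, with coefficient field $k$ of characteristic zero. Let $\mathcal P$ be its set of height-one primes, so that $T=\bigcap_{Q\in\mathcal P}T_Q$.

Fix a system of parameters. Then $T$ is finite over $S=k[[x_1,\dots,x_d]]$. Fix $0\ne\Delta\in S$ such that $T[1/\Delta]$ is étale over $S[1/\Delta]$. By going-down, $Q\cap S$ has height one for $Q\in\mathcal P$. In particular, $Q$ does not contain both $x_1$ and $x_2$.

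For $f\in T$, let $\chi(f)$ be the tuple of coefficients of its characteristic polynomial over $\operatorname{Frac}S$. These coefficients lie in $S$.

**Definition 4.** A subring $W\subseteq S$ is *saturated* if:

- **(W1)** It contains $k[x_1,\dots,x_d]$ and $\Delta$, and is stable under all $\partial_j=\partial/\partial x_j$.
- **(W2)** Suppose $i\in\{1,2\}$ and $\mathfrak q$ is a height-one prime of $S$ with $x_i\notin\mathfrak q$ and $\mathfrak q\cap W\ne0$. Then $W$ contains every $\gamma\in k[[x_i]]$ whose class modulo $\mathfrak q$ is algebraic over $W/(\mathfrak q\cap W)$.

Intersections of saturated rings are saturated. Write $\langle X\rangle$ for the smallest one containing $X\subseteq S$.

A *word* is a tuple $w=(n,\tau;f_1,\dots,f_m)$ with *stage* $n\ge1$, *type* $\tau\in\{1,2,3\}$, and $m=m(w)\ge1$ *entries* $f_i\in T$. Let $\Omega$ be the set of words, and let $\chi(w)$ list the $\chi(f_i)$.

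**Definition 5.** Consider series $\gamma_l(w)$, for $w\in\Omega$ and $1\le l\le2m(w)$, lying in $x_1k[[x_1]]$ for odd $l$ and in $x_2k[[x_2]]$ for even $l$. The family is *generic* if every nonempty finite $E\subseteq\Omega$ contains a word $w$ such that, for all $l$,
$$\gamma_l(w)\notin\big\langle\,\chi(E),\ \gamma(E\setminus\{w\}),\ \gamma_1(w),\dots,\gamma_{l-1}(w)\,\big\rangle. \tag{1}$$
Here $\chi(E)$ and $\gamma(E\setminus\{w\})$ collect all the series attached to the indicated words.

**Theorem 6.** *A generic family yields a $k$-subalgebra $A\subseteq T$ that is a Noetherian local UFD with completion $T$ and trivial generic formal fiber. It is weakly quasi-complete and not quasi-complete. If $T$ is normal, then $A$ is excellent.*

### Reduction of the problem

**Cited Result 7** ([7, Proposition 1]). *A Noetherian local domain is weakly quasi-complete if and only if every nonzero prime of its completion has nonzero contraction.*

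**Cited Result 8** ([6, 7.8.3], [16, Theorem 31.6]). *A Noetherian local ring with equidimensional completion and geometrically regular formal fibers is excellent. The completion of an excellent normal local ring is normal.*

**Definition 9.** A field $k\subseteq K\subseteq\operatorname{Frac}T$ is *factorial* with respect to a set $\Pi\subseteq K\cap\mathfrak m\setminus\{0\}$ if:

- **(F1)** Two members of $\Pi$ lying in a common $Q\in\mathcal P$ differ by a unit of $T$.
- **(F2)** The group $K^\times$ is generated by $\Pi$ and $K\cap T^\times$.

We say that $K$ *covers* $Q$ if $Q\cap K\ne0$.

In a factorial field, write $f=u\prod\pi_i^{e_i}$ with $u\in T^\times$ and the $\pi_i\in\Pi$ pairwise non-associate. Each $\pi_i$ lies in some $Q\in\mathcal P$. For any such $Q$, we have $f\in T_Q$ exactly when $e_i\ge0$. Hence $K\cap T$ is a local UFD with fraction field $K$, whose prime elements are the associates of the members of $\Pi$.

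If $K$ does not cover $Q$, then $K\subseteq T_Q$. If it does, then $Q\cap K$ is generated by some $\pi\in\Pi$, and $K\cap T_Q=(K\cap T)_{(\pi)}$.

Call $a,b\in\mathfrak m\setminus\{0\}$ a *coprime pair* if no $Q\in\mathcal P$ contains both. For elements of $K\cap T$, this means having no common prime factor.

**Lemma 10.** *Let $K$ be factorial with respect to $\Pi$, and put $A=K\cap T$. Suppose that*

- **A.** *$K$ covers every $Q\in\mathcal P$;*
- **B.** *$A/(a,b)A\to T/(a,b)T$ is bijective for every coprime pair in $A$.*

*Then $A$ is Noetherian with completion $T$, has trivial generic formal fiber, and is weakly quasi-complete. If moreover $\pi T_Q=QT_Q$ whenever $\pi\in\Pi$ and $\pi\in Q\in\mathcal P$, then $A$ is excellent.*

*Proof.* Divide a nonzero ideal of $A$ by the greatest common divisor of its elements. The resulting ideal $I$ is either $A$ or, by prime avoidance, contains a coprime pair $a,b$. By B, the ideal $I/(a,b)$ is finitely generated. Thus $A$ is Noetherian.

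The set $\mathcal P$ is infinite, and each $\pi$ lies in finitely many of its members. So A provides a coprime pair $a,b\in A$. Apply B to $a^n,b^n$ and factor out the $n$-th powers of the maximal ideals. This gives $A/\mathfrak m_A^n=T/\mathfrak m^n$, so $\widehat A=T$. Every nonzero prime of $T$ contains a member of $\mathcal P$. Hence the generic formal fiber is trivial, and Cited Result 7 applies.

For excellence we compute the formal fiber over each prime $\mathfrak p$ of $A$.

- If $\mathfrak p=0$, the fiber is $\operatorname{Frac}T$.
- If $\mathfrak p$ is not principal, it contains a coprime pair. Then $T/\mathfrak pT=A/\mathfrak p$, and the fiber is a field.
- Let $\mathfrak p=\pi A$. A prime of $T$ of height at least two contains infinitely many members of $\mathcal P$, so by A it does not contract to $\mathfrak p$. The fiber is therefore the finite product of the fields $T_Q/\pi T_Q$ with $\pi\in Q\in\mathcal P$.

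In characteristic zero these fibers are geometrically regular. Apply Cited Result 8. ∎

### At most one relation along each divisor

**Lemma 11.** *Let $W$ be saturated, with integral closure $R$ in $T$. Let $i\in\{1,2\}$ and $\gamma\in k[[x_i]]\setminus W$. Let $Q\in\mathcal P\cup\{0\}$ with $x_i\notin Q$.*

1. *If $Q=0$ or $Q\cap R\ne0$, then $\gamma$ is transcendental modulo $Q$ over $R/(Q\cap R)$.*
2. *Otherwise $T_Q$ is a DVR, and $F(\gamma)$ has order at most one at $Q$ for every nonzero squarefree $F\in(\operatorname{Frac}R)[\Gamma]$.*

*Proof.* (1) Since $R$ is integral over $W$, we may replace $R$ by $W$ in both hypothesis and conclusion. For $Q\ne0$ the assertion is then (W2). For $Q=0$, a nontrivial relation over $W$ would remain nontrivial modulo one of the infinitely many primes $(x_{3-i}-x_i^N)$. This again contradicts (W2).

(2) Put $\mathfrak q=Q\cap S$. Since $\Delta\notin Q$, the ring $T_Q$ is a DVR unramified over $S_{\mathfrak q}$. Suppose $F(\gamma)\in QT_Q$. Then the residue of $\gamma$ is algebraic over $\operatorname{Frac}W$. Let $H$ be its monic minimal polynomial.

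Assume $H(\gamma)\in\mathfrak q^2S_{\mathfrak q}$. For $j\ne i$, let $\partial_jH$ be obtained by differentiating the coefficients of $H$. Since $\partial_j\gamma=0$,
$$(\partial_jH)(\gamma)=\partial_j\big(H(\gamma)\big)\in\mathfrak qS_{\mathfrak q}.$$
The polynomial $\partial_jH$ has coefficients in $\operatorname{Frac}W$ and smaller degree than $H$, so it is zero. Expanding the coefficients of $H$ as iterated Laurent series over $k((x_i))$, we see that they lie in $k((x_i))$. Hence $H(\gamma)\in k((x_i))\cap\mathfrak qS_{\mathfrak q}=0$, contrary to (1).

Thus $H(\gamma)$ has order one. The minimal polynomial $H_1$ of the residue of $\gamma$ over $\operatorname{Frac}R$ divides $H$, so $H_1(\gamma)$ also has order one. Finally, $F=H_1F_1$ with $H_1\nmid F_1$, so $F_1(\gamma)$ is a unit. ∎

Fix a generic family and put $\theta_i(w)=\gamma_{2i-1}(w)+\gamma_{2i}(w)$. A *form* on $w$ is an expression
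$$c_0+\sum_{i=1}^{m(w)}c_i\theta_i(w),$$
where each $c_i$ is zero or, up to sign, an entry of $w$. It is *free at $Q$* if $c_i\notin Q$ for some $i\ge1$.

**Proposition 12.** *Let $v_1,\dots,v_r$ be forms on distinct words, all free at $Q\in\mathcal P\cup\{0\}$. Let $I\subseteq k[V_1,\dots,V_r]$ be their ideal of relations modulo $Q$. If $I\ne0$, then $Q\ne0$, the ideal $I$ is generated by an irreducible polynomial $F$, and $F(v_1,\dots,v_r)$ generates $QT_Q$.*

*Proof.* We induct on $r$, for all $Q$ at once. The case $r=0$ is trivial. Order the words so that the last one satisfies (1), and write $v_r=c_0+\sum_js_j\gamma_j$.

Each $\gamma_j$ is nonzero, so it is a unit times a positive power of $x_1$ or $x_2$. By freeness there is a largest $l$ with $s_l\gamma_l\notin Q$. Let $W$ be the saturated ring in (1) for this $l$, and let $R$ be its integral closure in $T$. Then $R$ contains $v_1,\dots,v_{r-1}$, all the $s_j$, and $\rho=c_0+\sum_{j<l}s_j\gamma_j$. Moreover,
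$$v_r\equiv\rho+s_l\gamma_l\pmod Q.$$

If $Q=0$ or $Q\cap R\ne0$, then $v_r$ is transcendental over $R$ modulo $Q$ by Lemma 11(1). So $I$ is extended from $k[V_1,\dots,V_{r-1}]$, and induction applies.

Suppose instead that $Q\ne0$ and $Q\cap R=0$. By induction at the zero prime, $v_1,\dots,v_{r-1}$ are algebraically independent in $R$, hence also modulo $Q$. Therefore $I$ has height at most one.

If $I=(F)\neq 0$, then $F$ is irreducible as a polynomial in $V_r$ over $k(v_1,\dots,v_{r-1})$. It is thus squarefree over $\operatorname{Frac}R$. Since $x_1,x_2\notin Q$, we have $s_j\in Q\cap R=0$ for $j>l$, so $v_r=\rho+s_l\gamma_l$ exactly. Apply Lemma 11(2) to $F(v_1,\dots,v_{r-1},\rho+s_l\Gamma)$. ∎

### Construction of the field $K$

We first fix generators for ideals. Lift bases of the spaces $\mathfrak m^n/\mathfrak m^{n+1}$, in increasing order of $n$, to identify $T$ with $k^{\mathbb N}$. An ideal $J$ is $\mathfrak m$-adically closed, so it has a unique reduced row echelon topological basis. This basis spans the image of $J$ in every $T/\mathfrak m^n$, so it generates $J$. Its shortest generating initial segment is the list of *standard generators* of $J$.

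A *request* is a word $w$, of any stage, of one of the following three kinds. We abbreviate $\theta_i=\theta_i(w)$.

1. A *lifting request* has type 1 and entries $(t,a,b)$, with $a,b$ a coprime pair. Put $v_w=t+a\theta_1+b\theta_2$.
2. A *division request* has type 2 and entries $(s,t,a,b)$, with $a,b$ a coprime pair. Put $v_w=s+b\theta_1$ and $v_w'=t-a\theta_1$, so that
$$av_w+bv_w'=as+bt. \tag{2}$$
3. A *covering request for $P\in\mathcal P$* has type 3 and entries $(p_0,p_1,\dots,p_h)$. Here $p_1,\dots,p_h$ are the standard generators of $P^2$. The element $p_0$ is the first standard generator of $P$ that generates $PT_P$, or $0$ if there is none. Put $v_w=p_0+\sum_{i\ge1}p_i\theta_i$. Then $v_w\in P$, and $v_w$ generates $PT_P$ if $T$ is normal.

By Proposition 12 at the zero prime, the elements $v_w$ are algebraically independent over $k$.

Fix $Q\in\mathcal P$, and let $w$ be any request other than a covering request for $Q$. Put $v_{w,Q}=v_w'$ if $w$ is a division request with $b\in Q$, and put $v_{w,Q}=v_w$ otherwise. This form is free at $Q$.

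A *circuit at $Q$* is a minimal finite set of such requests whose elements $v_{w,Q}$ are algebraically dependent over $k$ modulo $Q$. **There is at most one circuit at $Q$.** Indeed, apply Proposition 12 to the union of two circuits. A subset of this union is dependent exactly when it contains all the variables occurring in $F$, so the two circuits coincide.

Define the *delay* $\delta(Q)$ to be the largest stage in the circuit at $Q$, or $0$ if there is no circuit. It has the following property.

> $(*)$ If $\delta(Q)\le n$, then the residues of the $v_{w,Q}$ of stage $n+1$ are algebraically independent over the field generated over $k$ by those of stage at most $n$.

Otherwise some request of stage $n+1$ would belong to a circuit.

Now define sets $G_n$ of requests and fields $K_n=k(v_w:w\in G_n)$. Start with $G_0=\varnothing$. Obtain $G_{n+1}$ from $G_n$ by adding these requests of stage $n+1$:

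- all lifting requests;
- the division requests with $a,\ b,\ as+bt\in K_n$;
- the covering request for each $P$ such that $K_n$ does not cover $P$ and $\delta(P)\le n$.

**Lemma 13.** *There are sets $\Pi_0\subseteq\Pi_1\subseteq\cdots$ with the following properties.*

1. *$K_n$ is factorial with respect to $\Pi_n$.*
2. *If $K_n$ covers $Q$, then $\delta(Q)\le n$. The residue field of $K_n\cap T_Q$ is generated over $k$ by the residues of the $v_{w,Q}$ defined for $w\in G_n$.*
3. *If $T$ is normal and $\pi\in\Pi_n$ lies in $Q\in\mathcal P$, then $\pi T_Q=QT_Q$.*

*Proof.* Take $\Pi_0=\varnothing$, and assume the assertions for $n$. Put $H=G_{n+1}\setminus G_n$. The ring $B=K_n[v_w:w\in H]$ is a polynomial ring over $K_n$ with fraction field $K_{n+1}$.

*Step 1: primes covered by $K_n$.* Let $\pi\in\Pi_n\cap Q$ and $V=K_n\cap T_Q$. The set $H$ contains no covering request for $Q$. By (2), the elements $v_{w,Q}$ with $w\in H$ are also polynomial coordinates for $B$ over $K_n$. Both $V$ and these coordinates depend only on $\pi$.

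By (2) of the induction hypothesis and $(*)$, their residues are algebraically independent over $V/\pi V$. So a polynomial in these coordinates over $V$ with a unit coefficient is a unit of $T_Q$. It follows that
$$K_{n+1}\cap T_Q=V[v_{w,Q}:w\in H]_{(\pi)},$$
which proves assertion 2 at $Q$.

For $0\ne F\in B$, let $c_\pi(F)$ be the least $\pi$-order of its coefficients in these coordinates. This is zero for all but finitely many $\pi$ up to units, because $F$ involves finitely many coefficients and finitely many division requests. Dividing $F$ by $\prod\pi^{c_\pi(F)}$ makes it a unit of $T_Q$ for every $Q$ covered by $K_n$. Call an element of $B$ with this last property *primitive*.

*Step 2: primes not covered by $K_n$.* Now $B\subseteq T_Q$. Put $\mathfrak b=B\cap QT_Q$. The set $G_n$ contains no covering request for $Q$. Every division request in $G_{n+1}$ has $b\in K_n^\times$, hence $b\notin Q$. Thus $v_{w,Q}=v_w$ wherever it is defined on $G_{n+1}$.

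Suppose $H$ contains a covering request $w_0$ for $Q$. Then $\delta(Q)\le n$. By $(*)$, the other variables of $B$ are independent over $K_n$ modulo $Q$, so $\mathfrak b=v_{w_0}B$.

Suppose it does not. The ring $B$ is a localization of $k[v_w:w\in G_{n+1}]$. Hence $\mathfrak b=0$ unless $G_{n+1}$ contains a circuit at $Q$. In that case $\delta(Q)\le n+1$, and Proposition 12 shows that $\mathfrak b$ is generated by one element, which also generates $QT_Q$.

In every case $\mathfrak b$ is zero or principal, and so $K_{n+1}\cap T_Q=B_{\mathfrak b}$. This proves assertion 2 at the newly covered primes. If $T$ is normal and $\mathfrak b\neq0$, a generator of $\mathfrak b$ generates $QT_Q$.

*Step 3: factorization.* Primitive elements lie in every $T_Q$, hence in $T$. Let $\Pi_{n+1}$ consist of $\Pi_n$ and the primitive irreducible elements of $B$ that lie in $\mathfrak m$. Factorization in $B$ and Step 1 give (F2).

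A prime covered by $K_n$ contains none of the new elements. Any other $Q$ contains no member of $\Pi_n$, and two new elements in $Q$ both generate $\mathfrak b$. Their ratio lies in $K_n^\times$ and is a unit at all primes covered by $K_n$, so it lies in $T^\times$. This proves (F1). Step 2 gives assertion 3. ∎

### Verification that $A$ is the desired ring

*Proof of Theorem 6.* Put $K=\bigcup K_n$ and $A=K\cap T$. The field $K$ is factorial with respect to $\bigcup\Pi_n$. Each $Q$ is covered by $K_{\delta(Q)+1}$, so condition A holds.

Let $a,b\in A$ be a coprime pair. The lifting requests show that $A\to T/(a,b)T$ is onto. Suppose $c\in A$ and $c=as+bt$ with $s,t\in T$. Choose $n$ with $a,b,c\in K_n$. The division request $w$ of stage $n+1$ with entries $(s,t,a,b)$ belongs to $G_{n+1}$. By (2), both $v_w$ and $v'_w$ lie in $A$, and $c\in(a,b)A$. This proves condition B.

Lemmas 10 and 13 now give every assertion except the failure of quasi-completeness. For that, let $u,v\in\mathfrak m$ come from the stage-one lifting requests with entries $(0,x_1,x_2)$ and $(0,x_2,x_1)$. The irreducible polynomial $\pi=u^2-v^2(1+v)$ belongs to $\Pi_1$, so $A/\pi A$ is a domain. In $T$, however,
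$$\pi=\big(u-v\sqrt{1+v}\big)\big(u+v\sqrt{1+v}\big)$$
is a product of two nonunits. Thus $T/\pi T$ is not a domain. Its minimal primes are nonzero, and they contract to zero in $A/\pi A$ by flatness. By Cited Result 7, $A/\pi A$ is not weakly quasi-complete. ∎

## Appendix B. Existence of Generic Families

### Growth estimates over $\mathbb C$

Let $k=\mathbb C$. For a finite tuple $f$ of complex power series, let $|f|_n$ be the maximum of $n$ and the moduli of all its coefficients of total degree at most $n$. Let $\exp_C$ be the $C$-fold iterate of $t\mapsto2^t$. Write $g\preceq f$ if, for some integer $C\ge1$,
$$|g|_n\le\exp_C(|f|_{Cn})\qquad\text{for all }n\ge1.$$

This relation is transitive, and all polynomials are $\preceq f$. The series $\preceq f$ are closed under sums, products, partial derivatives, and substitution of series without constant term. Indeed, suppose the inputs $h$ of one such operation have $|h|_{n+1}=M$. Then the coefficients of degree at most $n$ of the output are bounded by $M^{CM}$, where $C$ depends only on the numbers of variables.

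**Lemma 14.** *If $0\ne h\in\mathbb C[[t,y]]$, $\eta\in t\mathbb C[[t]]$ and $h(t,\eta)=0$, then $\eta\preceq h$.*

*Proof.* Replacing $h$ by a suitable $y$-derivative, we may assume $h_y(t,\eta)=ct^\nu+\cdots$ with $c\ne0$. Write $\eta=\sum\eta_it^i$ and $\eta_{<n}=\sum_{i<n}\eta_it^i$. For $n>\nu$, Taylor's formula gives
$$h(t,\eta_{<n})\equiv-c\,\eta_nt^{n+\nu}\pmod{t^{n+\nu+1}}.$$

Put $C_0=\max(1,|c|^{-1},\sum_{i\le\nu}|\eta_i|)$. Fix $N>\nu$, and set
$$M=C_0|h|_{2N},\qquad B_n=\max\Big(M,\sum_{i<n}|\eta_i|\Big).$$
Then $B_{\nu+1}=M\ge 2N$. For $\nu<n\le N$,
$$|\eta_n|\le|c|^{-1}(2n)^2\,|h|_{2N}\,B_n^{2n}\le B_n^{M+4}.$$
Hence $B_{n+1}\le B_n^{M+5}$, and $|\eta|_N\le M^{(M+5)^M}$. This is bounded by a fixed iterated exponential of $|h|_{2N}$. ∎

**Lemma 15.** *If $\Delta\preceq f$, then $W=\{g\in S:g\preceq f\}$ is saturated.*

*Proof.* Only (W2) needs proof, and we may take $i=1$. Let $\mathfrak q=(p)$ and $0\ne g\in\mathfrak q\cap W$. Suppose $\sum_{j=0}^Na_j\gamma^j\in\mathfrak q$, with $a_j\in W$ and $a_N\notin\mathfrak q$.

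Each of the lists $(p,x_1a_N)$, $(g)$ and $(x_1,x_2)$ is part of a system of parameters of $S$. By prime avoidance, choose linear forms $\ell_3,\dots,\ell_d$ such that each list remains so when these are appended. Then $S/(\ell_3,\dots,\ell_d)=\mathbb C[[x_1,x_2]]$. In this ring the image $\bar g$ is nonzero, and the images of $p$ and $x_1a_N$ have no common branch.

A Puiseux parametrization of a branch of $p$ gives a substitution $\varphi:S\to\mathbb C[[t]]$, factoring through this quotient, with
$$\varphi(p)=0,\qquad\varphi(a_N)\ne0,\qquad\varphi(x_1)=t^e,\qquad\varphi(x_2)=\eta.$$
Lemma 14, applied to $\bar g(t^e,y)$, gives $\eta\preceq f$. Hence $\varphi(a_j)\preceq f$ for all $j$.

Now $\gamma(t^e)-\gamma(0)$ is a root of the nonzero series $\sum_j\varphi(a_j)(\gamma(0)+y)^j$. Lemma 14 gives $\gamma(t^e)\preceq f$, and therefore $\gamma\preceq f$. ∎

### An explicit generic family

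The set $\Omega$ is a countable disjoint union of powers of $T$, so it is Polish. Fix a countable base $U_0,U_1,\dots$ and put
$$\beta_j(w)=\sum_{i<j,\ w\in U_i}2^i,\qquad N_j(w)=2^j\Big\lceil\,|(\Delta,\chi(w))|_{(j+1)!}\Big\rceil+\beta_j(w).$$
The integers $N_j(w)$ increase with $j$ and satisfy $N_j(w)\ge2^j$. Write $\operatorname{tow}(n)=\exp_n(1)$. With $x=x_1$ for odd $l$ and $x=x_2$ for even $l$, define
$$\gamma_l(w)=\sum_{j\ge1}\operatorname{tow}\!\big(N_j(w)^2+jl\big)\,x^{j!}. \tag{3}$$

**Proposition 16.** *The family (3) is generic and depends on $w$ in a Borel way.*

*Proof.* The trace $T\to S$ is $S$-linear, so each coefficient of a trace is a linear function of finitely many coordinates. By Newton's identities, $\chi$ is continuous. Hence (3) is Borel.

Let $E$ be finite and nonempty. For large $j$, the integers $N_j(w)$ with $w\in E$ are distinct modulo $2^j$. So some $w\in E$ has the strictly largest $N_j(w)$ for all $j$ in an infinite set $J$.

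Fix $l$, and let $f$ list $\Delta$ and the generators in (1). For large $j\in J$, put $N=N_j(w)$. For $w'\in E\setminus\{w\}$ we have
$$N_j(w')^2+2m(w')j\le(N-1)^2+2m(w')j\le N^2.$$
Also $|(\Delta,\chi(E))|_{(j+1)!}\le N$. Therefore
$$|f|_n\le\operatorname{tow}\big(N^2+j(l-1)\big)\qquad\text{for }n<(j+1)!.$$

Suppose $\gamma_l(w)\preceq f$ with constant $C$. For large $j\in J$ with $j>C$, the coefficient of $x^{j!}$ gives
$$\operatorname{tow}(N^2+jl)\le\exp_C\big(|f|_{C\cdot j!}\big)\le\operatorname{tow}\big(N^2+j(l-1)+C\big),$$
which is false. Lemma 15 now gives (1). ∎

### Arbitrary coefficient fields

**Proposition 17.** *Assuming the axiom of choice, a generic family exists for every $k$ of characteristic zero.*

*Proof.* Put $\kappa=|k[[x_1]]|=|\Omega|$. We claim that $\langle X\rangle\not\supseteq x_ik[[x_i]]$ whenever $|X|<\kappa$ and $i\in\{1,2\}$.

Suppose $|k|<\kappa$. A subring of infinite cardinality $\lambda$ meets at most $\lambda$ height-one primes nontrivially. Each of these contributes at most $\lambda$ series in (W2), since $k[[x_i]]$ embeds in $S/\mathfrak q$. Closing up in countably many steps gives $|\langle X\rangle|\le\max(|k|,|X|)<\kappa$.

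Suppose $|k|=\kappa$. The coefficients of $X$ and $\Delta$ generate a field $k_0$ with $|k_0|<\kappa$. Let $W$ consist of the series whose coefficients generate an extension of $k_0$ of finite transcendence degree. This ring contains $X$, satisfies (W1), and does not contain $x_ik[[x_i]]$.

To check (W2), take $0\ne g\in\mathfrak q\cap W$ and a nontrivial relation for $\gamma$ over $W$ modulo $\mathfrak q$. These are defined over some $k'\subseteq k$ of finite transcendence degree over $k_0$. Let $D$ be a $k'$-derivation of $k$, acting on $S$ coefficientwise.

Write $\mathfrak q=(p)$ and $g=p^eh$ with $p\nmid h$. From $Dg=0$ we get $p\mid Dp$, so $D$ acts on $S/\mathfrak q$. It kills the image of $k'[[x_1,\dots,x_d]]$, and hence kills the class of $\gamma$, which is algebraic over that image. Thus $D\gamma\in\mathfrak q\cap k[[x_i]]=0$. Since $D$ was arbitrary, the coefficients of $\gamma$ are algebraic over $k'$. So $\gamma\in W$, proving the claim.

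Well-order $\Omega$ in type $\kappa$. Choose each $\gamma_l(w)$ outside the saturated ring generated by all previous choices and all $\chi(w')$ with $w'\le w$. The largest member of any finite set then satisfies (1). ∎

*Proof of Theorem 3.* Necessity follows from Cited Result 8. If $T$ is normal of dimension at most one, it is itself an excellent UFD. Otherwise combine Proposition 17 with Theorem 6. ∎

## Appendix C. Verification of Definability

Let $k=\mathbb C$, and use the family (3).

**Cited Result 18** (Lusin–Novikov, [14, Theorem 18.10]). *A countable-to-one Borel map between standard Borel spaces takes Borel sets to Borel sets.*

**Lemma 19.** *Identify each prime with its list of standard generators. Then $\mathcal P$, the set of requests, and the relation "$w_1,\dots,w_r$ list the circuit at $Q$ without repetition" are Borel.*

*Proof.* Let $J$ be given by a finite list of generators. Gaussian elimination in the spaces $T/\mathfrak m^n$ shows that membership in $J$, the standard generators of $J$, and the Hilbert–Samuel function of $T/J$ are Borel in that list. So are the dimension and the multiplicity of $T/J$.

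A proper nonmaximal ideal $J$ is prime if and only if, for every $n$, there is $N\ge n$ such that
$$fg\in J+\mathfrak m^N\ \Longrightarrow\ f\in J+\mathfrak m^n\ \text{ or }\ g\in J+\mathfrak m^n. \tag{4}$$
Sufficiency follows from Krull's intersection theorem. For necessity, take a discrete valuation $\omega$ centered on the maximal ideal of $T/J$. Complete local rings are weakly quasi-complete [5, Lemma 7], so the ideal $\{\omega\ge M\}$ lies in $\mathfrak m^n(T/J)$ for some $M$. Any $N\ge\max(n,2M)$ then works.

For fixed $n$ and $N$, condition (4) is constructible in the generators modulo $\mathfrak m^N$, by quantifier elimination over $\mathbb C$. Thus $\mathcal P$ is Borel.

Coprime pairs are detected by $\dim T/(a,b)=d-2$. An element $p\in P$ generates $PT_P$ exactly when $T/(P^2+pT)$ and $T/P$ have equal multiplicity. So the covering request of a given stage is an injective Borel function of $P$. Hence the set of requests is Borel, and $v_{w,Q}$ is a Borel function of $(w,Q)$.

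Finitely many elements are algebraically dependent modulo $Q$ exactly when, for some $e$, their monomials of degree at most $e$ are linearly dependent modulo $Q+\mathfrak m^N$ for every $N$. This holds because the spaces of linear relations form a descending chain of finite-dimensional spaces. The condition is Borel, and so is minimal dependence. ∎

**Proposition 20.** *The ring $A$ of Theorem 6 is Borel.*

*Proof.* We show by induction that $G_n$ and $K_n\cap T$ are Borel. Assume $G_n$ is Borel.

Each $f\in K_n\cap T$ satisfies an equation
$$f\cdot F_2(v_{w_1},\dots,v_{w_r})=F_1(v_{w_1},\dots,v_{w_r}),$$
with distinct $w_i\in G_n$ and coprime complex polynomials $F_1,F_2$. Require that every variable occur and that the lexicographic leading coefficient of $F_2$ be $1$. The tuples $(f,w_1,\dots,w_r,F_1,F_2)$ satisfying these conditions form a Borel set. Since the $v_w$ are algebraically independent, each $f$ occurs in only finitely many tuples. By Cited Result 18, $K_n\cap T$ is Borel.

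Next, $K_n$ covers $Q$ exactly when $G_n$ contains a covering request for $Q$ or a circuit at $Q$. Necessity is Step 2 of Lemma 13, applied when $Q$ is first covered. For sufficiency, either $v_w$ or the value of the circuit's relation is a nonzero element of $Q\cap K_n$.

Since circuits are unique, Lemma 19 and Cited Result 18 show that this condition on $Q$ is Borel. For the same reason, so is the condition $\delta(Q)\le n$. Hence $G_{n+1}$ is Borel, which completes the induction. Finally, $A=\bigcup_n(K_n\cap T)$. ∎

*Proof of Theorem 1.* Theorem 6 and Propositions 16 and 20 give (2)⇒(3) and excellence. The implication (3)⇒(1) is immediate.

Assume (1), with UFD $A$. A minimal prime of $T$ contracts to zero, so $T$ is a domain by Cited Result 7. Suppose $\operatorname{depth}T_Q\le1$ and $\operatorname{ht}Q\ge2$. By flatness and the normality of $A$, the prime $Q\cap A$ has height at most one. The infinitely many height-one primes inside $Q$ have nonzero contractions, so they all contain the nonzero ideal $Q\cap A$. This is impossible, and hence $T$ satisfies $(S_2)$. ∎

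*Proof of Corollary 2.* The ring $\mathbb C[[x,y,z]]/(x^2-yz)$ is a two-dimensional Cohen–Macaulay domain, finite over $\mathbb C[[y,z]]$. Apply Theorem 6 to the family (3). The series, requests, delays and fields $K_n$ are all specified by formulas. Neither Proposition 17 nor the assertion of excellence is needed. The remaining arguments use finite choices, finite field extensions and basic Noetherian ideal theory, for which dependent choice suffices. The same is true of Cited Result 7, as the proof reproduced in [13, Appendix D] shows. ∎
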